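# Personalized PCA Is Ordinary PCA up to a Factor of Three

Claude

*Autonomous unpublished manuscript*

***Abstract*—The hierarchical Bayes formulation of personalized PCA ties each client's principal components (PCs) to a learned global subspace. At both extremes of the heterogeneity parameter it reduces to an eigenvalue problem. In between, it is solved by many rounds of Stiefel gradient descent, with a guarantee of stationarity only. We ask how far the intermediate problem is from being a PCA itself. We show that, on every dataset, it agrees within a factor of 3 with ordinary PCA of a sum of spectrally saturated local covariances. The factor drops to 2 when no client has more samples than the target rank, and both constants are optimal. This gives a one-round algorithm whose excess negative log-likelihood is within these factors of the global minimum, with no assumption on eigengaps, heterogeneity or the data distribution. Some constant loss is unavoidable. Exact minimization is NP-hard for two clients, and there is no approximation scheme unless P = NP. Under the Small-Set Expansion Hypothesis, every factor below 4/3 is NP-hard to achieve.**

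## I. Introduction

Federated clients often have too few samples to estimate their PCs alone, yet differ too much to share one set of PCs. Personalized PCA addresses this either by separating shared and individual components [2], or by drawing the individual components from a common population. The second approach is due to Ozkara, Huang and Diggavi [1]. Their estimator minimizes the local negative log-likelihoods plus a penalty on the distance to a global frame. They prove that an alternating Stiefel gradient method approaches stationarity at rate $O(1/T)$. The follow-up [3] obtains the same rate while also learning the heterogeneity level $\sigma_U^2$.

The experiments in [1] present the estimator as an interpolation between global and local training. Both ends of this interpolation are solved by PCA. As $\sigma_U\to0$, the global subspace is found from the pooled covariance. As $\sigma_U\to\infty$, it is found from the average of the local projectors, which is the one-shot estimator of [4]. This suggests our question: *is the problem in between also a PCA, and if so, of which matrix?*

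The same penalty appears elsewhere. Centroid-based co-regularized spectral clustering [5] has the same objective after the reduction in Lemma 1, and is solved by alternating maximization. Recent work gives statistical guarantees when the reference subspace is fixed beforehand, from pooled or source data [6], [7], or when the method acts on local projectors [8]. Saturating weights similar to ours occur in the alternating empirical Bayes scheme of [9], for a different likelihood. We know of no result that compares an efficient algorithm with the global optimum of [1] or [5] on every input.

Two earlier ideas are close to our analysis. First, when a covariance has rank at most the target rank, its term in the objective turns out to be the error of a binary quantum hypothesis test. Our inequalities for that case are instances of the Nussbaum–Szkoła argument [10] and of the harmonic-mean bound of Cheng and Liu [11]. General covariances lead to an indefinite problem with an active rank constraint, which needs a further argument. Second, a special case with many clients is $\ell_1$-PCA (see (3)), whose exact solution is known to be NP-hard [12]. Our contributions are the following.

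- **Structure:** We show that each client's term is within a factor of 3 of the PCA loss of one explicit matrix, uniformly over global subspaces. The constant 3 is optimal over all choices of matrix.
- **Algorithm:** We obtain a one-round 3-approximation with a computable certificate. It is a 2-approximation when the local sample size is at most the rank.
- **Hardness:** We prove NP-hardness for two clients, and constant-factor inapproximability for many clients.
- **Comparison:** We show that pooling, projector averaging and strict local minima of the objective can each be worse than the optimum by an unbounded factor.

**Outline.** Section II reduces the problem to one over the global subspace. Section III states the algorithm and the theorems, and Section IV proves them. Section V treats the baselines.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

Let $1\le r<d$. We write $St(d,r)$ for the $d\times r$ matrices with orthonormal columns, and $Gr(d,r)$ for the orthogonal projectors of rank $r$ on $\mathbb R^d$. For a projector $P$, let $P^\perp=I-P$. For $P,Q\in Gr(d,r)$, we have $\frac12\|P-Q\|_F^2=r-\operatorname{tr}(PQ)$.

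A symmetric matrix $Z$ has eigenvalues $\lambda_1(Z)\ge\dots\ge\lambda_d(Z)$, and positive and negative parts $Z_\pm\succeq0$ with $Z=Z_+-Z_-$. Scalar functions act on $Z$ through its eigenvalues. Put $\kappa_r(Z)=\sum_{j\le r}\lambda_j(Z)$. Ky Fan's principle [13] says that $\kappa_r(Z)=\max_{Q\in Gr(d,r)}\operatorname{tr}(ZQ)$. The *PCA loss* of $Z$ is
$$\ell_Z(Q):=\kappa_r(Z)-\operatorname{tr}(ZQ)\ge0 .$$

### B. Problem Formulation and the Subspace View

Client $i\in[m]$ has $n$ samples, with sample covariance $S_i$. Problem (4) of [1] is to minimize, over $V,U_1,\dots,U_m\in St(d,r)$,
$$f=\frac1m\sum_{i=1}^m\left[\frac n2\big(\log|W_i|+\operatorname{tr}(W_i^{-1}S_i)\big)+\frac{\|\mathcal P_{\mathcal T_V}(U_i)\|_F^2}{2\sigma_U^2}\right].\tag{1}$$
Here $W_i=U_iU_i^\top+\sigma_\epsilon^2I$ and $\mathcal P_{\mathcal T_V}(U)=U-\frac12V(V^\top U+U^\top V)$.

A ratio of log-likelihoods needs a baseline. We use $f_{\rm loc}$, the minimum of (1) with the penalty removed, which is attained by local PCA. A ratio guarantee for the excess $f-f_{\rm loc}$ implies the same guarantee for every lower baseline. Define
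$$A_i:=\frac{n\sigma_U^2}{\sigma_\epsilon^2(1+\sigma_\epsilon^2)}S_i ,$$
and, for symmetric $A$ and $P\in Gr(d,r)$,
$$\phi_A(P):=\min_{Q\in Gr(d,r)}\Big\{\ell_A(Q)+\tfrac12\|P-Q\|_F^2\Big\}=\kappa_r(A)+r-\kappa_r(A+P).\tag{2}$$

**Lemma 1** (Reduction to the global subspace)**.** *For every $V\in St(d,r)$, with $P=VV^\top$,*
$$\min_{U_1,\dots,U_m}2m\sigma_U^2\,(f-f_{\rm loc})=F(P):=\sum_{i=1}^m\phi_{A_i}(P).$$
*The minimum is attained when $U_i$ spans a top-$r$ eigenspace of $A_i+P$ and $V^\top U_i$ is symmetric.*

We write $F^\star=\min_PF(P)$. A useful example is $r=1$ with unit vectors $y,v$, where
$$\phi_{yy^\top}(vv^\top)=1-|y^\top v|.\tag{3}$$

## III. Main Results

For $c>0$, define the saturation function
$$g_c(x):=\frac{x}{1+c|x|}.$$
Call $H=A-\mu I$ a *centering* of $A$ if $\lambda_{r+1}(A)\le\mu\le\lambda_r(A)$. A covariance has a semidefinite centering whenever $n\le r$ (take $\mu=0$), and also whenever $r\in\{1,d-1\}$.

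---

**Algorithm 1** Saturated PCA for problem (1)

**Input:** Scaled covariances $A_1,\dots,A_m$ and rank $r$.

1. **Client $i$:** If $A_i$ has a semidefinite centering $H_i$, send $G_i=g_1(H_i)$. Otherwise, let $H_i$ be the centering at the midpoint of $[\lambda_{r+1}(A_i),\lambda_r(A_i)]$ and send $G_i=g_2(H_i)$.
2. **Server:** Broadcast the matrix $\hat V$ of the top $r$ eigenvectors of $G=\sum_iG_i$.
3. **Client $i$:** Let $U$ hold the top $r$ eigenvectors of $A_i+\hat V\hat V^\top$. Compute an SVD $\hat V^\top U=O_1\Sigma O_2^\top$ and set $\hat U_i=UO_2O_1^\top$.

**Output:** $\hat V,\hat U_1,\dots,\hat U_m$.

---

**Algorithm.** A client that disagrees with the global subspace can ignore it and pay a bounded penalty. Its influence should therefore grow linearly in small eigenvalue differences and level off for large ones. The function $g_c$ does this. The server uses only the sum of the messages.

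### A. Approximation Result

**Theorem 1.** *Let $A$ be symmetric and let $H$ be a centering of $A$.*

*(a) For every $P\in Gr(d,r)$,*
$$\ell_{g_2(H)}(P)\le\phi_A(P)\le3\,\ell_{g_2(H)}(P).$$

*(b) If $H$ is semidefinite, then $\ell_{g_1(H)}\le\phi_A\le2\,\ell_{g_1(H)}$ on $Gr(d,r)$.*

*(c) Both constants are optimal. There is an $A\succeq0$ of rank $r$ such that, if $\rho\ge1$ and an affine function $\ell$ of $P$ satisfy $\ell\le\phi_A\le\rho\ell$ on $Gr(d,r)$, then $\rho\ge2$. If $2\le r\le d-2$, there is an $A\succeq0$ of rank $r+1$ that forces $\rho\ge3$.*

Thus the best uniform factor with which a PCA loss can replace a client's term is exactly 2 if $n\le r$ or $r\in\{1,d-1\}$. It is exactly 3 in all other cases.

**Theorem 2.** *Let $\hat P=\hat V\hat V^\top$ and $\hat L=\sum_i\kappa_r(G_i)-\kappa_r(G)$. Put $\rho=2$ if $n\le r$ or $r\in\{1,d-1\}$, and $\rho=3$ otherwise. For all data and all $\sigma_U,\sigma_\epsilon>0$,*
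$$\hat L\le F^\star\le F(\hat P)\le\rho\hat L.\tag{4}$$
*In particular,*
$$f(\hat V,\{\hat U_i\})-f_{\rm loc}\le\rho\,(\min f-f_{\rm loc}).$$
*Moreover, every global minimizer $P^\star$ of $F$ satisfies*
$$\tfrac12\big(\lambda_r(G)-\lambda_{r+1}(G)\big)\,\|P^\star-\hat P\|_F^2\le F(\hat P)-\hat L.\tag{5}$$

The number $\hat L$ is computable, so it also certifies the output of any other method. A descent method started from our output keeps the factor $\rho$.

**Remark 1.** *The guarantee improves toward both ends of the interpolation. In (2), take either $Q=P$ or $Q$ equal to the local PCA projector. Fact 3 below then gives*
$$\phi_{A_i}\le\min\Big\{1+2\|H_i\|_{op},\ 1+\frac1{\lambda_r(A_i)-\lambda_{r+1}(A_i)}\Big\}\,\ell_{G_i}.$$
*So the ratio tends to 1 as $\sigma_U\to0$. It also tends to 1 as $\sigma_U\to\infty$ if the local eigengaps are nonzero.*

**Remark 2.** *Up to a multiple of $I$, the message $G_i$ has a factor of size $d\times\min(n,d)$. When $n\le r$, as in Figures 1(a) and 1(d) of [1], the whole upload is no larger than one iterate of the gradient method. Theorem 1 holds term by term, so it also applies to weighted sums, such as the centroid objective of [5].*

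### B. Hardness Result

The input here consists of $r$ and rational matrices $A_i\succeq0$. Any such matrices of rank at most $n$ arise from some data, whatever the values of $\sigma_U$ and $\sigma_\epsilon$.

For a regular graph on $N$ vertices, let $B$ be the adjacency matrix divided by the degree. The *Small-Set Expansion Hypothesis* [14] states that for every $\eta>0$ there is $\delta>0$ such that, with $q=\delta N$, it is NP-hard to distinguish the following cases.

- YES: some set $\mathcal S$ of $q$ vertices has $\mathbf 1_{\mathcal S}^\top B\mathbf 1_{\mathcal S}\ge(1-\eta)q$.
- NO: every set $\mathcal S$ of $q$ vertices has $\mathbf 1_{\mathcal S}^\top B\mathbf 1_{\mathcal S}\le\eta q$.

**Theorem 3.**

*(a) For $m=2$ clients, computing $F^\star$ to inverse-polynomial additive accuracy is NP-hard.*

*(b) Approximating $F^\star$ within any constant factor below $52/51$ is NP-hard, even if all $A_i$ are diagonal.*

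*(c) Under the Small-Set Expansion Hypothesis, approximating $F^\star$ within any constant factor below $4/3$ is NP-hard, even if all $A_i$ have rank at most $r$.*

## IV. Proofs

We first collect some facts and treat semidefinite centerings. The main step reduces the general case to that one by a congruence. The three reductions come last.

### A. Useful Relations and Lemmas

**Fact 1.** *For all real $\nu$, we have $\kappa_r(Z)\le r\nu+\operatorname{tr}(Z-\nu I)_+$, with equality if $\lambda_{r+1}(Z)\le\nu\le\lambda_r(Z)$.*

**Fact 2.** *We have $\operatorname{tr}Z_+=\max_{0\preceq Y\preceq I}\operatorname{tr}(ZY)$. Hence $\operatorname{tr}(MZM)_+\le\operatorname{tr}Z_+$ for $0\preceq M\preceq I$, and $\operatorname{tr}(Z-E)_+\ge\operatorname{tr}Z_+-\operatorname{tr}E$ for $E\succeq0$.*

**Fact 3.** *Let $H$ have eigenvalues $h_1\ge\dots\ge h_r\ge0\ge h_{r+1}\ge\dots\ge h_d$ and orthonormal eigenvectors $x_j$. Let $P_*=\sum_{j\le r}x_jx_j^\top$. Then*
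$$\ell_H(Q)=\operatorname{tr}(H_+Q^\perp)+\operatorname{tr}(H_-Q)=\sum_j|h_j|\,\|(Q-P_*)x_j\|^2 .$$

Indeed, $\kappa_r(H)=\operatorname{tr}H_+$, and $(Q-P_*)x_j$ equals $-Q^\perp x_j$ for $j\le r$ and $Qx_j$ for $j>r$. Fact 3 also applies to $g_c(H)$, with the same eigenvectors. Note that $\phi_A=\phi_H$ for a centering $H$. By Fact 3 and (2), both $\phi_H(P)$ and $\ell_{g_c(H)}(P)$ are unchanged under
$$(H,P,r)\mapsto(-H,P^\perp,d-r).\tag{6}$$

**Fact 4.** *If $0\preceq X\preceq I$, $\Pi$ is a projector and $K>1$, then $X-K\Pi^\perp\preceq\Pi X\Pi+\frac1{K-1}I$.*

To see this, let $x$ be a unit vector and $s=\|\Pi^\perp x\|$. Then $x^\top Xx\le x^\top\Pi X\Pi x+2s+s^2$, and $2s-(K-1)s^2\le1/(K-1)$.

**Fact 5.** *If $P\in Gr(d,r)$ and $E$ is symmetric with $\|E\|_{op}\le1/4$, then*
$$\big|\kappa_r(P+E)-r-\operatorname{tr}(EP)-\|P^\perp EP\|_F^2\big|\le24r\|E\|_{op}^3 .$$

For complex $z$ with $|z|\,\|E\|_{op}<1/2$, exactly $r$ eigenvalues of $P+zE$ lie within $1/2$ of 1. Their sum is analytic in $z$, with expansion $r+z\operatorname{tr}(EP)+z^2\|P^\perp EP\|_F^2+\cdots$ [15, Ch. II]. The sum is bounded by $3r/2$, so Cauchy's estimate gives Fact 5.

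*Proof of Lemma 1.* Let $Q_i=U_iU_i^\top$. The determinant of $W_i$ is constant, and
$$W_i^{-1}=\frac1{\sigma_\epsilon^2}I-\frac1{\sigma_\epsilon^2(1+\sigma_\epsilon^2)}Q_i .$$
Also $\mathcal P_{\mathcal T_V}(U_i)=P^\perp U_i+V\Omega_i$, where $\Omega_i$ is the skew-symmetric part of $V^\top U_i$. Therefore
$$2m\sigma_U^2(f-f_{\rm loc})=\sum_i\Big[\ell_{A_i}(Q_i)+\tfrac12\|P-Q_i\|_F^2+\|\Omega_i\|_F^2\Big].$$
The rotation in Step 3 of Algorithm 1 makes $\Omega_i=0$ without changing $Q_i$. Now use (2). ∎

The next lemma is a special case of the harmonic-mean bound in [11]. We give a direct proof.

**Lemma 2.** *Let $H\succeq0$ have rank at most $r$, and let $c>0$. For all $P\in Gr(d,r)$,*
$$\phi_H(P)\le(1+c)\operatorname{tr}\big(g_c(H)P^\perp\big).$$

*Proof.* Put $t=1/c$ and $T=t(tI+H)^{-1}$. Then $I-T=c\,g_c(H)$ and $THT=t(T-T^2)$. By (2), $\phi_H(P)$ is the sum of the $d-r$ smallest eigenvalues $\beta_1\le\dots\le\beta_{d-r}$ of $H+P$. Let $\gamma_1\le\dots\le\gamma_{d-r}$ be the eigenvalues of the compression of $I-T$ to $\ker P$. Since $(1+t)c=1+c$, it suffices to show that $\beta_j\le(1+t)\gamma_j$.

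We have $\beta_j\le1$, because $\dim\ker H\ge d-r$. So assume $\gamma_j<1/(1+t)$. Let $w\in\ker P$ be a unit vector in the span of the first $j$ eigenvectors of the compression. Put $u=Tw$, $a=w^\top Tw$ and $b=\|u\|^2$. Then
$$a\ge1-\gamma_j>\frac t{1+t},\qquad a^2\le b\le a .$$
Using $P\preceq I-ww^\top$, we get
$$\frac{u^\top(H+P)u}{\|u\|^2}\le\frac{t(a-b)+b-a^2}{b}=1-t+\frac{a(t-a)}b .$$
The right side is monotone in $b$. At $b=a$ it equals $1-a$, and at $b=a^2$ it equals $t(1-a)/a$. Both values are at most $(1+t)\gamma_j$. Since $T$ is invertible, this bounds the Rayleigh quotient on a $j$-dimensional subspace. The Courant–Fischer theorem finishes the proof. ∎

### B. Proof of Theorem 1

**Lower bound in (a).** For $h\ge0$ and vectors $p,p_*$,
$$\min_z\Big\{h\|z-p_*\|^2+\tfrac12\|p-z\|^2\Big\}=g_2(h)\,\|p-p_*\|^2 .$$
By Fact 3, every $Q\in Gr(d,r)$ therefore satisfies
$$\begin{aligned}\ell_H(Q)+\tfrac12\|P-Q\|_F^2&=\sum_j\Big[|h_j|\,\|Qx_j-P_*x_j\|^2+\tfrac12\|Px_j-Qx_j\|^2\Big]\\&\ge\sum_jg_2(|h_j|)\,\|(P-P_*)x_j\|^2=\ell_{g_2(H)}(P).\end{aligned}$$

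**Upper bound in (a).** Weyl's inequalities give $\lambda_r(H+P)\ge0$ and $\lambda_{r+1}(H+P)\le1$. So there is $\nu\in[0,1]$ with
$$\lambda_{r+1}(H+P)\le\nu\le\lambda_r(H+P).$$
The symmetry (6) replaces $H+P$ by $I-(H+P)$, and $\nu$ by $1-\nu$. We may thus assume $\nu\ge1/2$.

We remove the negative part of $H$ by a congruence. Let $M=(I+H_-/\nu)^{-1/2}$. Then $0\prec M\preceq I$, $MH_+M=H_+$ and $M(H_-+\nu I)M=\nu I$. Hence
$$M(H+P-\nu I)M=H_++MPM-\nu I .$$
Let $\tilde P\in Gr(d,r)$ be the projector onto the range of $MPM$. Then $MPM\preceq\tilde P$, and $\operatorname{tr}(\tilde P-MPM)=\operatorname{tr}((I-M^2)P)$. Facts 1 and 2 give
$$\begin{aligned}\kappa_r(H+P)&=r\nu+\operatorname{tr}(H+P-\nu I)_+\\&\ge r\nu+\operatorname{tr}(H_++MPM-\nu I)_+\\&\ge r\nu+\operatorname{tr}(H_++\tilde P-\nu I)_+-\operatorname{tr}((I-M^2)P)\\&\ge\kappa_r(H_++\tilde P)-\operatorname{tr}((I-M^2)P).\end{aligned}$$
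Because $\nu\ge1/2$, we have $I-M^2=H_-(\nu I+H_-)^{-1}\preceq2g_2(H_-)$. Also $\kappa_r(H)=\kappa_r(H_+)$, and $H_+$ has rank at most $r$. By (2) and Lemma 2,
$$\begin{aligned}\phi_H(P)&\le\phi_{H_+}(\tilde P)+2\operatorname{tr}(g_2(H_-)P)\\&\le3\operatorname{tr}(g_2(H_+)\tilde P^\perp)+2\operatorname{tr}(g_2(H_-)P).\end{aligned}\tag{7}$$

It remains to pass from $\tilde P$ back to $P$. Let the columns of $W$ be an orthonormal basis of $\ker P$. Since $\ker\tilde P=M^{-1}\ker P$ and $W^\top M^{-2}W\succeq I$,
$$\tilde P^\perp=M^{-1}W(W^\top M^{-2}W)^{-1}W^\top M^{-1}\preceq M^{-1}P^\perp M^{-1}.$$
As $M^{-1}g_2(H_+)M^{-1}=g_2(H_+)$, it follows that
$$\operatorname{tr}(g_2(H_+)\tilde P^\perp)\le\operatorname{tr}(g_2(H_+)P^\perp).$$
By Fact 3, the right side of (7) is at most $3\ell_{g_2(H)}(P)$.

**Part (b).** By (6), assume $H\succeq0$. A positive semidefinite centering has rank at most $r$, so the upper bound is Lemma 2 with $c=1$.

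For the lower bound, fix $Q$. Let $\{w_j\}$ be an orthonormal basis of $\ker P$, and put $z_j=Q^\perp w_j$. Then $\sum_jz_j^\top Hz_j\le\operatorname{tr}(HQ^\perp)=\ell_H(Q)$ and $\sum_j\|w_j-z_j\|^2=\frac12\|P-Q\|_F^2$. Now sum the inequalities
$$z_j^\top Hz_j+\|w_j-z_j\|^2\ge\min_z\{z^\top Hz+\|w_j-z\|^2\}=w_j^\top g_1(H)w_j .$$

**Part (c).** Note that $\ell$ must vanish wherever $\phi_A$ does.

Take $d=2$, $r=1$ and $A=\operatorname{diag}(1,0)$. Let $P_\pm$ project onto $\sqrt{1-s}\,e_1\pm\sqrt s\,e_2$. Their average is $(1-s)e_1e_1^\top+se_2e_2^\top$. By affinity and (3),
$$s\,\ell(e_2e_2^\top)\le1-\sqrt{1-s}.$$
Letting $s\to0$ gives $\ell(e_2e_2^\top)\le1/2$. Since $\phi_A(e_2e_2^\top)=1$, we get $\rho\ge2$.

Next take $d=4$, $r=2$ and $A=\operatorname{diag}(2,1,1,0)$. Write $P^{jk}=e_je_j^\top+e_ke_k^\top$. By (2), $\phi_A$ is 0 at $P^{12}$ and $P^{13}$, and is 1 at $P^{23}$ and $P^{14}$. The identity $P^{24}=P^{23}+P^{14}-P^{13}$ gives
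$$\ell(P^{24})\ge2/\rho .$$
Now let $P_\pm$ project onto the span of $e_2$ and $\sqrt{1-s}\,e_1\pm\sqrt s\,e_4$. Their average is $(1-s)P^{12}+sP^{24}$. On coordinates 1 and 4, the matrix $A+P_\pm$ has trace 3 and determinant $2s$. Its other eigenvalues are 2 and 1. Hence
$$s\,\ell(P^{24})\le\phi_A(P_\pm)=\tfrac32-\sqrt{\tfrac94-2s}=\tfrac23s+O(s^2).$$
So $\ell(P^{24})\le2/3$, and $\rho\ge3$.

For general $(d,r)$, replace $A$ by $A\oplus3I\oplus0$ and each $P$ by $P\oplus I\oplus0$. This leaves the values of $\phi$ unchanged and gives the stated ranks. ∎

### C. Proof of Theorem 2

Let $L(P)=\sum_i\ell_{G_i}(P)=\hat L+\ell_G(P)$. This function is minimized at $\hat P$, with value $\hat L$. Theorem 1 gives $L\le F\le\rho L$, which proves (4). Lemma 1 converts (4) into the bound on $f$. Finally,
$$\ell_G(P^\star)=L(P^\star)-\hat L\le F(\hat P)-\hat L .$$
Applying Fact 3 to the midpoint centering of $G$ gives (5). ∎

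### D. Proof of Theorem 3(a), Two Clients

We reduce from Max-Cut on a simple graph with vertex set $[N]$, $N\ge2$. In this subsection, $O(\cdot)$ hides factors polynomial in $N$. Let $d=2N$ and $r=N$. Let $(C_0)_{jk}=j+k$ if $\{j,k\}$ is an edge, and 0 otherwise. For a small $\delta>0$, put
$$D=\operatorname{diag}(1,\dots,N,-1,\dots,-N),\qquad C=\tfrac\delta2(C_0\oplus C_0),\qquad E_\pm=\pm\delta^3D+\delta^6C .$$
The two clients have $A_\pm=I+E_\pm$.

Write $J=2P-I$, which ranges over the symmetric matrices with $J^2=I$ and trace zero. We have $\operatorname{tr}(CP)=\frac12\operatorname{tr}(CJ)$ and
$$\|P^\perp DP\|_F^2=\tfrac12\|D\|_F^2-\tfrac18\|DJ+JD\|_F^2 .$$
Apply Fact 5 to both clients. The terms linear in $D$ cancel, leaving
$$F(P)=c_0+\tfrac14\delta^6\,\Gamma(J)+O(\delta^9),\qquad\Gamma(J):=\|DJ+JD\|_F^2-4\operatorname{tr}(CJ),\tag{8}$$
uniformly in $P$. Here $c_0=\kappa_r(E_+)+\kappa_r(E_-)-\delta^6\|D\|_F^2$. For $J=\begin{pmatrix}X&Z\\Z^\top&Y\end{pmatrix}$,
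$$\Gamma(J)=\sum_{j,k}\Big[(j+k)^2(X_{jk}^2+Y_{jk}^2)+2(j-k)^2Z_{jk}^2-2\delta(C_0)_{jk}(X_{jk}+Y_{jk})\Big].\tag{9}$$
We claim that $\min\Gamma=-4\delta^2\,\mathrm{MC}+O(\delta^3)$, where MC is the size of a maximum cut.

**From a cut to a projector.** Let $\Sigma=\operatorname{diag}(s)$, where $s\in\{\pm1\}^N$ is a maximum cut. Let $(T_0)_{jk}=1/(j+k)$ on cut edges, and 0 elsewhere. Then $\Sigma T_0+T_0\Sigma=0$. So $J_0=\begin{pmatrix}0&\Sigma\\\Sigma&0\end{pmatrix}$ anticommutes with $T=T_0\oplus T_0$, and $(J_0+\delta T)^2=I+\delta^2T^2$. The matrix
$$J=(J_0+\delta T)(I+\delta^2T^2)^{-1/2}=J_0+\delta T+O(\delta^2)$$
is a symmetric involution. Its trace is zero by continuity in $\delta$. Substitution in (9) gives $\Gamma(J)=-4\delta^2\,\mathrm{MC}+O(\delta^3)$.

**From a projector to a cut.** Let $J$ minimize $\Gamma$, so that $\Gamma(J)\le\Gamma(J_0)=0$. By (9) and the Cauchy–Schwarz inequality, all entries of $X$ and $Y$, and all off-diagonal entries of $Z$, are $O(\delta)$. The rows of $J$ have unit norm. Hence $Z=\operatorname{diag}(s)+O(\delta)$ for some $s\in\{\pm1\}^N$.

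The equation $J^2=I$ gives $XZ+ZY=0$, so $s_kX_{jk}+s_jY_{jk}=O(\delta^2)$. Thus a summand of (9) with $s_j=s_k$ is at least $-O(\delta^3)$. A summand for a non-edge is nonnegative. Each of the two summands for a cut edge is at least $-2\delta^2$, by completing the square. This proves the claim.

By (8),
$$\delta^{-8}(c_0-F^\star)=\mathrm{MC}+O(\delta).$$
Take $\delta=N^{-a}$ for a sufficiently large absolute integer $a$. Then $\|E_\pm\|_{op}\le1/4$, and the last error is below $1/4$. The number $c_0$ can be computed to the required accuracy in polynomial time. An estimate of $F^\star$ within $\delta^8/8$ therefore determines MC. ∎

### E. Proof of Theorem 3(b), Diagonal Covariances

Take a graph, possibly with multiple edges, whose maximum cut contains a fraction $\omega\ge1/2$ of the edges. Fix a large integer $b$. Replace each vertex by $b$ copies, and each edge by a complete bipartite graph. This preserves $\omega$, as one sees by choosing a random copy of each vertex.

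Let the new graph have $r$ vertices and edge set $\mathcal E$. Put $d=2r$ and $K=rb+1$. For each edge and each of its two orientations $(j,k)$, create a client with
$$A=KI+H,\qquad H=K(e_je_j^\top-e_ke_k^\top).$$
With $\Pi=I-e_je_j^\top-e_ke_k^\top$, we claim that
$$0\le\kappa_r(H+P)-\big[K+P_{jj}+\kappa_{r-1}(\Pi P\Pi)\big]\le1/b.\tag{10}$$
For the first inequality, test on $e_j$ together with the best $r-1$ orthonormal directions in the range of $\Pi$. For the second, Fact 4 applied to $H+P\preceq KI+P-K(e_je_j^\top)^\perp$ gives $\lambda_1(H+P)\le K+P_{jj}+\frac1{K-1}$. Fact 4 also bounds the compression of $H+P$ to $e_j^\perp$ by $\Pi P\Pi+\frac1{K-1}I$. Cauchy interlacing then bounds $\lambda_2,\dots,\lambda_r$, and (10) follows.

Let $\lambda$ be the larger eigenvalue of the principal submatrix of $P=VV^\top$ on $\{j,k\}$. The $r\times r$ matrix $V^\top\Pi V$ has trace $r-P_{jj}-P_{kk}$ and smallest eigenvalue $1-\lambda$. Its nonzero eigenvalues are those of $\Pi P\Pi$. By (2) and (10), $\phi_A(P)$ lies between $1+P_{kk}-\lambda-1/b$ and $1+P_{kk}-\lambda$. The two clients of an edge therefore cost
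$$2-\sqrt{(P_{jj}-P_{kk})^2+4P_{jk}^2}-\theta,\qquad0\le\theta\le2/b .$$

Thresholding the diagonal of $P$ at a uniform point of $[0,1]$ shows that the average of $|P_{jj}-P_{kk}|$ over $\mathcal E$ is at most $\omega$. The rows of $P$ have norm at most 1, so the average of $|P_{jk}|$ over any $b\times b$ block is at most $b^{-1/2}$. Conversely, the $r$ spare coordinates allow any cut to be realized by a diagonal $P\in Gr(d,r)$. Hence
$$2-\omega-4b^{-1/2}\le F^\star/|\mathcal E|\le2-\omega .$$

Since $2-\omega\le3\omega$, a $\rho$-approximation of $F^\star$ gives an estimate of $\omega$ in $[(4-3\rho)\omega,\ \omega+4b^{-1/2}]$. If $\rho<52/51$, then $4-3\rho>16/17$. Approximating Max-Cut with any constant ratio above $16/17$ is NP-hard [16], so a large constant $b$ completes the proof. ∎

### F. Proof of Theorem 3(c), Few Samples

**Construction.** Take a Small-Set Expansion instance, where we may assume $q\ge2$. Its bipartite double cover is a regular bipartite graph on $2N$ vertices. Decompose it into perfect matchings. Take a Sylvester Hadamard matrix of order between $N$ and $2N$. The first $N$ entries of each row assign signs $s_e$ to the $N$ edges of a matching. For $e\ne e'$, the product $s_es_{e'}$ averages to zero over the rows.

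Create one client $i$ for each pair of a matching and a row, so that $m\ge N$. Put $\bar r=2q$, and let
$$\mathbb R^d=\mathbb R^{2N}\oplus\mathcal K_1\oplus\dots\oplus\mathcal K_m,\qquad\dim\mathcal K_i=\bar r,\qquad r=d-\bar r .$$
Let $R_i=\sum_{e=\{j,k\}}s_e(e_je_k^\top+e_ke_j^\top)$, with the sum over the matching of client $i$. Let $\Pi_i$ project onto the $+1$ eigenspace of $R_i$, and let $\Theta_i$ project onto $\mathcal K_i$. Set
$$A_i=\tfrac12\Pi_i+(N+1)(\Pi_i+\Theta_i)^\perp,$$
which has rank $r$. With $X=P^\perp\in Gr(d,\bar r)$, substituting $Q^\perp$ for $Q$ in (2) gives
$$\phi_{A_i}(P)=\bar r-\kappa_{\bar r}(X-A_i).$$

**YES case.** Let $X$ be the coordinate projector onto both copies of $\mathcal S$. Each matching edge inside this set gives a unit vector $(e_j+s_ee_k)/\sqrt2$ on which the quadratic form of $X-A_i$ equals $1/2$. These vectors are orthonormal, and their average number over clients is at least $(1-\eta)q$. Complete them to $\bar r$ vectors using $\mathcal K_i$, where the form is zero. This gives
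$$F^\star\le m\bar r\,(3+\eta)/4 .$$

**NO case.** Let $X=WW^\top$ be arbitrary, with $W\in St(d,\bar r)$. By Fact 4,
$$X-A_i\preceq\big(\Pi_iX\Pi_i-\tfrac12\Pi_i\big)+E_i+\tfrac1NI,\qquad E_i=\Theta_iX(\Pi_i+\Theta_i)+\Pi_iX\Theta_i .$$
The trace norm of $E_i$ is at most $2\|\Theta_iX\|_F\|X\|_F=2\sqrt{\bar r\operatorname{tr}(\Theta_iX)}$. Since $\sum_i\Theta_i\preceq I$, its average over clients is at most $2\bar r/\sqrt m$.

The nonzero eigenvalues of $\Pi_iX\Pi_i$ are those of $W^\top\Pi_iW\preceq\frac12(I+W^\top R_iW)$. Therefore
$$\operatorname{tr}\big(\Pi_iX\Pi_i-\tfrac12\Pi_i\big)_+\le\tfrac12\sqrt{\bar r}\,\|W^\top R_iW\|_F.\tag{11}$$
For a fixed matching, the average of $\|W^\top R_iW\|_F^2=\operatorname{tr}(XR_iXR_i)$ over the signs equals
$$\sum_{e=\{j,k\}}2(X_{jj}X_{kk}+X_{jk}^2)\le4\sum_{e=\{j,k\}}X_{jj}X_{kk}.$$
Its average over all clients is thus at most $4p^\top Bp'$. Here $p,p'\in[0,1]^N$ are the diagonals of $X$ on the two sides of the cover, and each has sum at most $2q$.

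Under these constraints, the bilinear form is maximized at indicator vectors. So $p^\top Bp'\le\mathbf 1_{\mathcal T}^\top B\mathbf 1_{\mathcal T}$ for some set $\mathcal T$ with $q\le|\mathcal T|\le4q$. A random $q$-subset of $\mathcal T$ contains any given pair with probability at least $1/32$. The NO condition then gives $p^\top Bp'\le32\eta q=16\eta\bar r$. Hence the right side of (11) has average at most $4\sqrt\eta\,\bar r$. By subadditivity of $\kappa_{\bar r}$,
$$F^\star\ge m\bar r\,\big(1-4\sqrt\eta-2/\sqrt N-1/N\big).$$
For small $\eta$ and large $N$, the ratio between the two cases is arbitrarily close to $4/3$. ∎

## V. Comparison with Baselines

We compare the methods on instances that can be evaluated exactly. The first three have $d=2$ and $n=r=1$, where Algorithm 1 has ratio at most 2. Each baseline is given the optimal personalization for its global subspace. We use (3), and the fact that $\phi_{ayy^\top}(vv^\top)=\min(a,1)$ for orthogonal unit vectors $y,v$ and $a\ge0$.

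**Pooled PCA.** Let $A_1=me_1e_1^\top$ and $A_2=\dots=A_m=e_2e_2^\top$. Pooling selects $e_1$, at cost $m-1$. The direction $e_2$ costs 1.

**Averaged projectors.** Let $A_1=A_2=\varepsilon e_1e_1^\top$ and $A_3=e_2e_2^\top$, with $0<\varepsilon<1$. The estimator of [4] selects $e_1$, at cost 1. The direction $e_2$ costs $2\varepsilon$.

**Local minima.** Let $A_\pm=y_\pm y_\pm^\top$, where $y_\pm=(\cos\alpha,\pm\sin\alpha)$ and $0<\alpha<\pi/4$. For $v=(\cos\theta,\sin\theta)$,
$$F(vv^\top)=2-2\max\{|\cos\theta|\cos\alpha,\ |\sin\theta|\sin\alpha\}.$$
The angle $\theta=\pi/2$ is a strict local minimum with value $2-2\sin\alpha$, while $F^\star=2-2\cos\alpha$. At that angle, each client's best response is unique up to sign. By Lemma 1, we obtain a strict local minimum of (1), which is a fixed point of the gradient method of [1]. Its ratio diverges as $\alpha\to0$. So stationarity alone gives no approximation guarantee, even for two nearly identical clients.

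**Worst case of Algorithm 1.** Take $d=4$, $r=2$, one client with $A=\operatorname{diag}(2,1,1,0)$, and $b$ clients with $A=\frac1{3b-2}\operatorname{diag}(0,1,1,0)$. Up to a multiple of $I$,
$$G=\operatorname{diag}\Big(\tfrac13,\ \tfrac b{3b-1},\ \tfrac b{3b-1},\ -\tfrac13\Big).$$
The algorithm returns the span of $e_2,e_3$, at cost 1. The span of $e_1,e_2$ costs $b/(3b-2)$. The ratio is at least $3-2/b$, so the factor 3 in Theorem 2 is tight.

## VI. Conclusion

Hierarchical Bayes personalized PCA agrees with PCA of the saturated covariances within a factor of 3, and within a factor of 2 when $n\le r$. These are the best constants for replacing each client's term by a PCA loss. One round of communication attains them, while exact minimization is NP-hard already for two clients.

We have not determined the best ratio achievable by arbitrary polynomial-time algorithms. Assuming the Small-Set Expansion Hypothesis and P ≠ NP, it lies in $[4/3,2]$ for $n\le r$, and in $[4/3,3]$ in general. Our guarantees concern the training objective. The test error of saturated PCA, and the approximability of the version in [3] that also learns $\sigma_U$, remain open.
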